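# The Price of Asymmetric Confidence Intervals in Budgeted Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far tuning can improve $\omega$-UCB, the policy of Heyden et al. that applies Wilson's asymmetric confidence interval to Budgeted Multi-Armed Bandits. With $K$ arms and budget $B$, the optimal worst-case regret, normalized by the best reward-cost ratio, is of order $\sqrt{KB}$. We show that the best monotone confidence schedule for $\omega$-UCB gives $\Theta(K^{1/3}B^{2/3})$. The cause is the asymmetry itself. For intervals whose width scales with the power $\beta\le 1/2$ of the distance to the boundary, the best exponent of $B$ is exactly $\max\{1/2,\,2\beta/(1+\beta)\}$. The optimal rate is thus attainable if and only if $\beta\le1/3$, whereas Wilson's interval has $\beta=1/2$. We also find the exact rate under every constant continuity correction, and none makes Wilson's interval optimal.

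## 1 Introduction

In a Budgeted Multi-Armed Bandit (MAB), every play of an arm yields a random reward and consumes a random part of a budget. A good policy spends most of the budget on the arm with the best ratio of expected reward to expected cost.

Heyden, Arzamasov, Fouché and Böhm [11] rank the arms by an upper confidence bound (UCB) on the reward divided by a lower confidence bound (LCB) on the cost. Their policy, $\omega$-UCB, takes both bounds from Wilson's interval [16] with $z=\sqrt{2\rho\log t}$ standard deviations at step $t$. This interval narrows near the boundary of $[0,1]$, which keeps the cost LCB of a cheap arm informative. The narrowing also carries a risk.

**Example 1 (One unlucky cost).** Two arms always pay reward 1 and have Bernoulli costs with means $q$ and $2q$. With probability $q$, the first play of the better arm costs 1. Its cost LCB is then $1/(1+z^2)$. If $q$ is a small multiple of this number, the other arm looks cheaper, and the better arm is dropped. This failure has probability of order $1/z^2$, although the normal approximation suggests about $e^{-z^2/2}$.

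One can respond by enlarging $z$, by letting it depend on the number of plays or the budget, by adding a continuity correction, or by weakening the asymmetry. We determine what these changes can achieve in combination.

**Contributions.** (1) We prove a regret lower bound that holds for every monotone schedule, at each degree of asymmetry and each continuity correction. (2) We match it up to a constant factor, in both $K$ and $B$, with a schedule that does not know $B$. This locates the exact threshold at which asymmetry becomes harmful. (3) We show that for any asymmetric interval in the family, logarithmic regret on one easy instance forces almost linear regret in the worst case. (4) We find the worst-case rate of the published schedule.

## 2 Problem definition

We use the model of [11]. There are $K\ge2$ independent arms and a budget $B\ge K$. Arm $k$ supplies an iid sequence of reward-cost pairs in $[0,1]^2$, with means $\mu_k^r\in[0,1]$ and $\mu_k^c\in(0,1]$. Reward and cost may be dependent. Arm 1 has the best ratio $\lambda=\mu_1^r/\mu_1^c$, and $\Delta_k=\lambda-\mu_k^r/\mu_k^c$.

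Let $b_t$ be the cost paid before step $t$. The final step $T_B$ is the last one with $b_t<B$. Write $n_k(T_B)$, $R_k$ and $C_k$ for the total plays, reward and cost of arm $k$. By Wald's identity,

$$\text{Regret}:=\sum_k\mu_k^c\Delta_k\,\mathbb E[n_k(T_B)]=\sum_k\Delta_k\,\mathbb E[C_k]=\mathbb E\sum_k(\lambda C_k-R_k).\tag{1}$$

The attainable reward is about $\lambda B$, and $\lambda$ is unbounded. We therefore normalize the worst-case regret of a policy:

$$\mathcal R(K,B)=\sup_{\text{instances}}\frac{\text{Regret}}{\Lambda},\qquad\Lambda=\max\{1,\lambda\}.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend at most on the interval parameters $\beta$ and $a$ of Section 4.

In an ordinary MAB with horizon $T\ge K$, every policy has regret $\gtrsim\sqrt{KT}$ on some Bernoulli instance ([4]; [7, Section 3.3]). Taking unit costs shows that every policy satisfies

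$$\mathcal R(K,B)\gtrsim\sqrt{KB}.\tag{2}$$

## 3 Related work

Budgeted MABs go back to Tran-Thanh et al. [15]. Xia et al. [17] analyze ratio indices based on symmetric intervals, and Cayci et al. [8] give instance-dependent upper and lower bounds. Badanidiyuru et al. [5] show that the minimax regret is $\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}$ up to logarithms, where $\mathrm{OPT}$ is the optimal reward. Their interval has an additive term that grows with the horizon. Like them, we use hard instances with unit rewards and Bernoulli costs. The bounds of Heyden et al. [11] are instance-dependent and rest on a normal approximation, and we do not use them.

The poor coverage of Wilson's interval at means of order $1/n$ is classical [1, 6]. It is also known that overly narrow intervals can cause polynomial regret after early bad luck on the best arm. Audibert et al. [3] show this for UCB-V with small parameters, and Fan and Glynn [10] for misspecified divergences. These results concern fixed instances, and more exploration repairs the failure. Our lower bound persists however much exploration the schedule adds. We know of no earlier lower bound beyond the general minimax bound for optimally tuned Wilson-type policies.

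Our upper bound borrows two ideas. Bounding the expected underestimation of the best arm comes from the analysis of MOSS ([2]; [12, Chapter 9]). Widths that decay faster than $n^{-1/2}$ appear in [9, 14].

## 4 Our results

### 4.1 A family of asymmetric policies

Fix an *asymmetry* $\beta\in[0,1/2]$ and a *continuity correction* $a\ge0$. Let $\phi(\mu)=(\mu(1-\mu))^\beta$, with $0^0=1$. For a sample mean $\bar\mu$ of $n$ observations, define

$$I=\Big\{\mu\in[0,1]:\ |\bar\mu-\mu|\le \frac{z}{\sqrt n}\,\phi(\mu)+\frac an\Big\}.\tag{3}$$

Since $\phi$ is concave, $I$ is a closed interval containing $\bar\mu$. It is symmetric for $\beta=0$, apart from truncation. It is Wilson's interval for $\beta=1/2$ and $a=0$.

A *schedule* is a positive function $z(n,t,b)$, defined for $n\ge1$, $t\ge2$ and $b\ge0$, that is nonincreasing in $n$ and nondecreasing in $t$ and $b$. It may depend on $K$ and $B$. Thus confidence levels do not fall over time, and a less played arm never receives a lower level.

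The policy first plays every arm once. At a later step $t$, let $n_k,\bar\mu_k^r,\bar\mu_k^c$ describe the past plays of arm $k$, and apply (3) with $z=z(n_k,t,b_t)$. Let $U_k$ be the upper endpoint for the reward and $L_k$ the lower endpoint for the cost. The policy plays an arm that maximizes

$$\Omega_k=U_k/L_k,$$

where $\Omega_k=\infty$ if $L_k=0$. Ties are broken arbitrarily. The choice $\beta=1/2$, $a=0$, $z=\sqrt{2\rho\log t}$ is $\omega$-UCB as run in [11], with variance parameter $\eta=1$.

### 4.2 Regret analysis

Define

$$j=\lfloor a\rfloor+1,\qquad \theta=\max\Big\{\frac12,\ \frac{(j+1)\beta}{j+\beta}\Big\}.$$

**Theorem 1 (Lower bound for every schedule).** *For all $B\ge K\ge3$ and every schedule,*

$$\mathcal R(K,B)\gtrsim K^{1-\theta}B^{\theta}.$$

*This holds already on instances with independent Bernoulli rewards and costs whose expected costs are at least $B^{-3}$.*

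*Proof.* See Appendix A.1.

**Theorem 2 (A matching schedule).** *For all $B\ge K\ge2$, the schedule*

$$z(n,t,b)=\max\{1,b/K\}^{\theta-\beta}\,n^{\beta-1/2}$$

*has $\mathcal R(K,B)\lesssim K^{1-\theta}B^\theta$.*

*Proof.* See Appendix A.4.

Theorem 2 needs no lower bound on the costs and no knowledge of $B$ or $\lambda$. Together, the theorems show that the rate $\sqrt{KB}$ is attainable exactly when

$$\beta\le\frac{j}{2j+1}.$$

The thresholds $1/3,\,2/5,\,3/7,\dots$ never reach Wilson's value $1/2$. Table 1 lists special cases.

| Interval | Correction | Best $\mathcal R(K,B)$ over all schedules |
|---|---|---|
| Wilson | $0\le a<1$ | $K^{1/3}B^{2/3}$ |
| Wilson | $1\le a<2$ | $K^{2/5}B^{3/5}$ |
| Wilson | $j-1\le a<j$ | $K^{j/(2j+1)}B^{(j+1)/(2j+1)}$ |
| $1/3<\beta\le1/2$ | $a=0$ | $K^{(1-\beta)/(1+\beta)}B^{2\beta/(1+\beta)}$ |
| $\beta\le1/3$ | any | $\sqrt{KB}$ |

*Table 1: Optimal rates for $K\ge3$, up to constant factors.*

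The cube root has a simple informal explanation. After expected spending $u$ on an arm, the interval tolerates a deviation $h(u)\propto u^\beta$ in its total cost. Suppose we want to lose only a fraction $\varepsilon=\sqrt{K/B}$ of the reward. Example 1 requires $h(\varepsilon)\gtrsim1$. Avoiding excess exploration requires $h(\varepsilon^{-2})\lesssim\varepsilon^{-1}$. So $h$ may grow by only $\varepsilon^{-1}$ while its argument grows by $\varepsilon^{-3}$.

For Wilson's interval, the optimal schedule is $z=\max\{1,b_t/K\}^{1/6}$, which grows polynomially. The next theorem shows what is lost by insisting on logarithmic regret. Let $\nu_0$ be the two-armed instance with unit rewards and Bernoulli costs of means $1/2$ and $1$.

**Theorem 3 (The price of logarithmic regret).** *Let $\beta>0$ and $K=2$. Suppose a schedule does not depend on $B$ and has regret $\mathcal O(\log B)$ on $\nu_0$. Then there is $\kappa>0$ such that, for every large $B$, some Bernoulli instance with expected costs $\Theta((\log B)^{-1/\beta})$ has*

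$$\text{Regret}\ge\kappa\,\frac{\lambda B}{(\log B)^{j(1-\beta)/\beta}}.$$

*Proof.* See Appendix A.7.

For the published schedule this order is exact.

**Theorem 4 (Worst case of $\omega$-UCB).** *Fix $K\ge2$ and $\rho>0$. Over instances with expected costs at least $B^{-3}$, the supremum of $\text{Regret}/\Lambda$ for $\omega$-UCB is $\Theta(B/\log B)$.*

*Proof.* See Appendix A.8.

Our last result favors Wilson's interval. If all arms share the same $z$, as in [11], weakening the asymmetry makes matters worse.

**Theorem 5 (Schedules that ignore the number of plays).** *Let $0<\beta<1/2$ and $B\ge4a+2$. Every schedule that does not depend on $n$ has $\mathcal R(K,B)\ge B/132$.*

*Proof.* See Appendix A.9.

**Scope of the lower bounds.** On Bernoulli data, both the true variance parameter $\eta$ of [11] and its plug-in estimate equal 1. The lower bounds in Theorems 1, 3 and 4 therefore also cover the variance-adaptive policy $\omega^*$-UCB. The model in [11] excludes $\mu_k^r=1$, but this does not affect the bounds. Replace unit rewards by Bernoulli rewards with mean tending to 1. Each game is almost surely finite, so the coupled games eventually agree, and Fatou's lemma applies to (1).

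## 5 Conclusions

Tuning improves the normalized worst-case regret of $\omega$-UCB from $B/\log B$ to $K^{1/3}B^{2/3}$, and no monotone schedule does better when $K\ge3$. Replacing the square root in the interval by a cube root, with the schedule of Theorem 2, restores the rate $\sqrt{KB}$. The hard instances contain cheap arms, so our results are compatible with the good average performance reported in [11]. We leave open Theorem 1 for $K=2$, and schedules that are not monotone or that use further statistics of the data.

## A Proofs and derivations

We draw each arm's sample sequence in advance, and write $\bar c_k(n)$ for the mean of its first $n$ costs. Sample means form a backward martingale, so Doob's inequality gives

$$\Pr\Big[\sup_n\bar c_k(n)\ge x\Big]\le\frac{\mu_k^c}{x},\qquad \Pr\Big[\sup_{n\ge n_0}|\bar c_k(n)-\mu_k^c|>x\Big]\le\frac1{4n_0x^2}.\tag{4}$$

At a step $t>K$, put $w_k=z(n_k,t,b_t)/\sqrt{n_k}$. Two facts follow from (3):

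$$L_k\le\bar\mu_k^c\quad\text{and}\quad L_k+w_k\phi(L_k)\ge\bar\mu_k^c-a/n_k,\tag{5}$$

$$x\in(0,1]\ \text{ and }\ x+w_k\phi(x)>\bar\mu_k^c\quad\Longrightarrow\quad L_k<x.\tag{6}$$

For (6), note that the strict inequality also holds at some $x'\in(0,x)$. Then either $x'\ge\bar\mu_k^c$ or $x'\in I$, and both give $L_k\le x'$.

If $\beta>0$, then $L_k=0$ exactly when $n_k\bar\mu_k^c\le a$. An arm with unit rewards has $\Omega_k=1/L_k$.

### A.1 Proof of Theorem 1

The proof examines a single value of the schedule. If it is small, the policy can drop the best arm. If it is large, the policy explores too much. We use one lemma for each case and prove them in Appendices A.2 and A.3.

**Lemma 1 (Narrow intervals).** *Let $\beta>0$, $w>0$ and $B\ge8j$, and let $N\ge j$ be an integer. Put*

$$q=\frac1{8N}\Big(\frac{j-a}{1+wN^{1-\beta}}\Big)^{1/\beta},\qquad T=\lceil B/q\rceil.$$

*Suppose $z(N,T,B/4)\le w\sqrt N$. Then the instance with unit rewards and Bernoulli costs of means $q,2q,\dots,2q$ has*

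$$\text{Regret}\ge\frac{\lambda B}{64}\Big(\frac{Nq}{j}\Big)^j.$$

**Lemma 2 (Wide intervals).** *Let $\beta>0$, and let arms $1$ and $k$ have unit rewards. At a step $t>K$, put $y=\bar\mu_1^c-a/n_1$. Arm 1 is not played at this step if*

$$n_1\ge16n_k,\qquad y\ge\tfrac38,\qquad\bar\mu_1^c\le\tfrac78,\qquad w_k>5(\bar\mu_k^c-y).$$

Let $m=B/K$. If $\theta=1/2$, or if $m$ is below a constant depending on $\beta$ and $a$, the theorem follows from (2). So assume that $\theta>1/2$ and that $m$ is large. Set

$$\varepsilon=m^{\theta-1},\qquad N=\lfloor m/16\rfloor,$$

and take $q$ and $T$ from Lemma 1 with $w=\varepsilon$. Since $\theta=(j+1)\beta/(j+\beta)$, we have $\varepsilon m^{1-\beta}=\varepsilon^{-\beta/j}\ge1$. Hence

$$Nq\ge\frac18\Big(\frac{j-a}{2}\Big)^{1/\beta}\varepsilon^{1/j}.\tag{7}$$

All expected costs below are at least $1/(8T)$. By (7), $q\gtrsim m^{-3/2}$ and $1/(8T)\gtrsim B^{-5/2}$. They therefore exceed $B^{-3}$ for large $m$.

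**Case 1: $z(N,T,B/4)\le\varepsilon\sqrt N$.** Lemma 1 and (7) give $\text{Regret}/\Lambda\gtrsim\varepsilon B=K^{1-\theta}B^\theta$.

**Case 2: $z(N,T,B/4)>\varepsilon\sqrt N$.** Let $\delta=\varepsilon/20$, and consider the following instance with Bernoulli costs.

| Arm | Reward | Expected cost |
|---|---|---|
| $1$ | $1$ | $1/2$ |
| $2,\dots,K-1$ | $1$ | $1/2+\delta$ |
| $K$ | $0$ | $1/(8T)$ |

Here $\lambda=2$, every suboptimal arm has $\Delta_k\ge2\delta$, and $\mu_k^c\Delta_k=2\delta$ for $1<k<K$. Arm $K$ serves to advance the clock at little cost.

Fix $k$ with $1<k<K$. Let $E_k$ be the event that all of the following hold:

- the first $T$ costs of arm $K$ are zero;
- $|\bar c_1(n)-1/2|\le\delta$ for all $n\ge16N$;
- $\bar c_k(n)\le1/2+\delta+\delta\sqrt{N/n}$ for all $n\le N$.

By a union bound, (4) and Hoeffding's inequality,

$$1-\Pr[E_k]\le\frac18+\frac1{64N\delta^2}+Ne^{-2N\delta^2}.$$

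Now $N\delta^2\asymp m^{2\theta-1}$ grows polynomially. So for large $m$ we have $\Pr[E_k]\ge1/2$, and also $a/(16N)\le\delta$.

Until arm $K$ incurs a positive cost, its index is infinite. Any arm played in that period, after initialization, must also have an infinite index, and so has accumulated cost at most $a$. Hence each arm spends at most $j$ in that period, and $jK<B/4$. On $E_k$, it follows that $b_t\ge B/4$ implies $t>T$.

Suppose that $E_k$ holds and $n_k(T_B)\le N$. Consider a step with $b_t\ge B/4$ and $n_1\ge16N$. There $y\ge1/2-2\delta\ge3/8$ and $\bar\mu_1^c\le7/8$. Also $\bar\mu_k^c-y\le4\delta\sqrt{N/n_k}$. Monotonicity of the schedule gives

$$w_k\ge\frac{z(N,T,B/4)}{\sqrt{n_k}}>20\delta\sqrt{N/n_k}\ge5(\bar\mu_k^c-y).$$

By Lemma 2, arm 1 is not played at such a step. Thus $C_1\le\max\{B/4+1,16N\}\le B/2$. We have shown that

$$\Pr[C_1\le B/2]+\Pr[n_k(T_B)>N]\ge\tfrac12\qquad\text{for }1<k<K.$$

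If the first probability is at least $1/4$, then (1) gives $\text{Regret}\ge\delta B/4$. Otherwise the second exceeds $1/4$ for every such $k$, and (1) gives $\text{Regret}\ge\delta(K-2)N/2$. Both bounds are $\gtrsim\varepsilon B$, and $\Lambda=2$. ∎

### A.2 Proof of Lemma 1

Let $E$ be the event that exactly $j$ of the first $N$ costs of arm 1 equal 1, and that $\bar c_2(n)<8q$ for all $n$. Since $0<j-a\le1$, we have $Nq\le1/8$. Independence and (4) give

$$\Pr[E]\ge\frac34\binom Njq^j(1-q)^{N-j}\ge\frac12\Big(\frac{Nq}j\Big)^j.$$

Let $\tau$ be the last step with $\tau\le T$ and $b_\tau\le B/4$. On $E$, consider a step $K<t\le\tau$ with $n_1=N$. Then $w_1\le w$. By (5), the number $\ell=NL_1$ satisfies

$$j-a\le\ell+wN^{1-\beta}\ell^\beta.$$

If $\ell\le1$, then $\ell\le\ell^\beta$, and this inequality yields $\ell\ge8Nq$. If $\ell>1$, the same bound is trivial. So $L_1\ge8q>L_2$, and arm 1 is not played.

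On $E$, arm 1 therefore has at most $N$ plays and cost at most $j$ through step $\tau$. Let $n'$ and $C'$ be the total plays and cost of the other arms. If $\tau=T$, then $2qn'\ge2q(T-N)\ge B/8$. Otherwise $b_{\tau+1}>B/4$, and $C'\ge B/4-j\ge B/8$.

All suboptimal arms have gap $\lambda/2$. Averaging the first two expressions in (1) gives

$$\text{Regret}=\frac\lambda4\,\mathbb E[2qn'+C']\ge\frac{\lambda B}{32}\Pr[E].\qquad∎$$

### A.3 Proof of Lemma 2

Monotonicity in $n$ gives $w_k\ge4w_1$. By (5), $L_1+w_1\phi(L_1)\ge y$, so $L_1>0$.

If $L_1\le1/8$, then $w_1\phi(L_1)\ge1/4$. Hence $L_1+w_k\phi(L_1)>1\ge\bar\mu_k^c$.

Otherwise $L_1\in[1/8,7/8]$, so $\phi(L_1)\ge\sqrt7/8>4/15$. Hence

$$L_1+w_k\phi(L_1)\ge y+\tfrac34w_k\phi(L_1)\ge y+\tfrac15w_k>\bar\mu_k^c.$$

In both cases (6) gives $L_k<L_1$, that is, $\Omega_k>\Omega_1$. ∎

### A.4 Proof of Theorem 2

Suppose that $z=g_t\,n^{\beta-1/2}$ at step $t$. For a sample sum $S=n\bar\mu$, the condition in (3) becomes

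$$|S-n\mu|\le g_t\big(n\mu(1-\mu)\big)^\beta+a.\tag{8}$$

The first lemma bounds the relative error at those sample sizes where (8) fails for the true mean. The second turns this into a regret bound. Their proofs are in Appendices A.5 and A.6. Write

$$\Gamma(\varepsilon)=\max\{\varepsilon^{-\beta/j},\ \varepsilon^{2\beta-1}\}.$$

**Lemma 3 (Uncovered error).** *Let $X_1,X_2,\dots$ be iid in $[0,1]$ with mean $\mu>0$. Put $v=\mu(1-\mu)$ and $M_n=\sum_{i\le n}(X_i-\mu)$. For $\varepsilon\in(0,1]$, define*

$$D=\sup_{n\ge1}\ \min\Big\{1,\frac{|M_n|}{n\mu}\Big\}\,\mathbf 1\big\{|M_n|>\Gamma(\varepsilon)(nv)^\beta+a\big\}.$$

*Then $\mathbb E[D]\lesssim\varepsilon$.*

Let *phase* $i\ge0$ consist of the steps $t>K$ with $2^i\le\max\{1,b_t/K\}<2^{i+1}$.

**Lemma 4 (Regret decomposition).** *Let $\varepsilon_i\in(0,1]$ be constants. Suppose that for each $i$, either $\varepsilon_i=1$ or $g_t\ge\Gamma(\varepsilon_i)$ throughout phase $i$. Let $G\ge0$ be a random variable with $g_t\le G$ for $K<t\le T_B$. Then, with $m=B/K$,*

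$$\frac{\text{Regret}}\Lambda\lesssim K\Big(1+m^\beta\,\mathbb E[G]+\sum_{i\ge0:\,2^i\le m}2^i\varepsilon_i\Big).$$

In Theorem 2, $g_t=\max\{1,b_t/K\}^{\theta-\beta}$. Take $G=m^{\theta-\beta}$ and $\varepsilon_i=2^{i(\theta-1)}$. The inequalities $\theta\ge(j+1)\beta/(j+\beta)$ and $\theta\ge1/2$ are equivalent, respectively, to

$$\theta-\beta\ge(1-\theta)\beta/j\qquad\text{and}\qquad\theta-\beta\ge(1-\theta)(1-2\beta).$$

Hence $g_t\ge2^{i(\theta-\beta)}\ge\Gamma(\varepsilon_i)$ in phase $i$. The sum in Lemma 4 is at most $4m^\theta$, so $\text{Regret}/\Lambda\lesssim Km^\theta$. ∎

### A.5 Proof of Lemma 3

If $v=0$, then $D=0$. Otherwise we group the sample sizes by the value of $nv$, derive two moment bounds, and sum over the groups.

**Grouping.** Let $h(u)=\Gamma(\varepsilon)u^\beta$. For $u\in\{2^i:i\in\mathbb Z\}$, let $W_u=\max_{0\le n\le2u/v}|M_n|$. Each $n\ge1$ satisfies $u\le nv<2u$ for one such $u$. Since $n\mu\ge nv$ and $a\ge j-1$,

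$$D\le\sum_uD_u,\qquad D_u=\min\{1,W_u/u\}\,\mathbf 1\{W_u>j-1+h(u)\}.$$

**Moment bounds.** Let $p=2j+4$. Rosenthal's inequality [13] bounds $\mathbb E|M_n|^p$ by a constant, depending only on $p$, times $(n\operatorname{Var}X_1)^{p/2}+n\,\mathbb E|X_1-\mu|^p$. Here $\mathbb E|X_1-\mu|^p\le\operatorname{Var}X_1\le v$. Doob's $L^p$ inequality then gives

$$\mathbb E[W_u^p]\lesssim u^{p/2}\qquad\text{for }u\ge1.\tag{9}$$

For $u\le1$, use $W_u\le\sum_{i\le2u/v}Y_i$ with $Y_i=|X_i-\mu|\in[0,1]$. We have $\mathbb E[Y_i]\le2v$, because $|x-\mu|\le x(1-\mu)+(1-x)\mu$.

Replacing each $Y_i$ by an independent Bernoulli variable with the same mean cannot decrease the expectation of a convex function of the sum. The resulting sum equals $\ell$ with probability at most $(4u)^\ell/\ell!$. So for $s\in\{1,p\}$,

$$\mathbb E\big[(W_u-j+1)_+^s\big]\le\sum_{\ell\ge j}\ell^s\frac{(4u)^\ell}{\ell!}\lesssim u^j\qquad\text{for }u\le1.\tag{10}$$

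**Summation.** Put $u_0=\varepsilon^{1/j}$, $u_1=\varepsilon^{-2}$ and $\gamma=j/(2j+1)$. The definition of $\Gamma$ gives $h(u_0)\ge1$ and $h(u_1)\ge1/\varepsilon$. Since $\log h$ is affine in $\log u$,

$$h(u)\ge(u/u_0)^\gamma=\varepsilon^{-1}(u/u_1)^\gamma\qquad\text{for }u_0\le u\le u_1.$$

Since $\beta\le1/2$, we also have $h(u)\ge(u/u_0)^{1/2}$ for $u\le u_0$. There are four ranges.

1. For $u\le u_0$, Markov's inequality and (10) with $s=1$ give
$$\mathbb E[D_u]\lesssim u^j/h(u)\le\varepsilon\,(u/u_0)^{j-1/2}.$$

2. For $u_0<u\le1$, use (10) with $s=p$. As $p\gamma-j=3\gamma$,
$$\mathbb E[D_u]\lesssim u^j/h(u)^p\le\varepsilon\,(u_0/u)^{3\gamma}.$$

3. For $1<u\le u_1$, use $D_u\le W_u^p/(u\,h(u)^{p-1})$ and (9). As $p/2-1-\gamma(p-1)=1/(2j+1)$,
$$\mathbb E[D_u]\lesssim u^{p/2-1}/h(u)^{p-1}\le\varepsilon\,(u/u_1)^{1/(2j+1)}.$$

4. For $u>u_1$, (9) and Jensen's inequality give
$$\mathbb E[D_u]\le\mathbb E[W_u]/u\lesssim\varepsilon\,(u_1/u)^{1/2}.$$

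Each range contributes a geometric series with sum $\lesssim\varepsilon$. ∎

### A.6 Proof of Lemma 4

We may assume $\lambda>0$. We first bound the index of arm 1 from below, and then examine the last play of each arm.

**The index of arm 1.** If $\varepsilon_i=1$, put $\lambda_i=0$. Otherwise let $D_i^r$ and $D_i^c$ be the variables of Lemma 3 for the rewards and costs of arm 1, with $\varepsilon=\varepsilon_i$, and put

$$\lambda_i=\lambda(1-D_i^r)(1-D_i^c).$$

In both cases $0\le\lambda_i\le\lambda$ and $\mathbb E[\lambda-\lambda_i]\lesssim\lambda\varepsilon_i$.

We claim that $\Omega_1\ge\lambda_i$ throughout phase $i$. This is trivial if $\varepsilon_i=1$, so let $\varepsilon_i<1$. If the reward interval contains $\mu_1^r$, then $U_1\ge\mu_1^r$. If not, then (8) fails at $\mu_1^r$, and $U_1\ge\bar\mu_1^r\ge\mu_1^r(1-D_i^r)$. The same argument for costs, together with $1/(1+x)\ge1-\min\{1,x\}$ for $x\ge0$, gives $1/L_1\ge(1-D_i^c)/\mu_1^c$. This proves the claim.

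**The last play of an arm.** Let $k$ be any arm played at least twice, possibly arm 1. Suppose its last play is in phase $i=i(k)$. Let $n,R_k',C_k'$ be its plays, reward and cost just before that play. At that step $\Omega_k\ge\lambda_i$, so $x:=\lambda_iL_k\le U_k$.

By (8) and $nL_k\le C_k'$,

$$nL_k\ge C_k'-G(C_k')^\beta-a.$$

Either $x\le\bar\mu_k^r$, or $x$ lies in the reward interval. In both cases,

$$R_k'\ge nx-G(nx)^\beta-a.$$

Now $nx\le\lambda C_k'$, and $\lambda_i$ and $\lambda^\beta$ are at most $\Lambda$. Combining the two displays gives

$$R_k'\ge\lambda_iC_k'-2\Lambda\big(G(C_k')^\beta+a\big).$$

The last play costs at most 1, so

$$\lambda C_k-R_k\le\lambda+(\lambda-\lambda_{i(k)})\,C_k'+2\Lambda\big(G(C_k')^\beta+a\big).$$

An arm played only once has $\lambda C_k-R_k\le\lambda$.

**Summing over the arms.** The costs $C_k'$ with $i(k)=i$ were all paid before a common step of phase $i$. Their sum is therefore at most $2^{i+1}K$. Likewise $\sum_kC_k'\le B$, so concavity gives $\sum_k(C_k')^\beta\le Km^\beta$. Hence

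$$\sum_k(\lambda C_k-R_k)\le\lambda K+\sum_{i\ge0:\,2^i\le m}2^{i+1}K(\lambda-\lambda_i)+2\Lambda K(Gm^\beta+a).$$

Taking expectations and using (1) proves the lemma. ∎

### A.7 Proof of Theorem 3

Choose $A\ge1$ such that the regret on $\nu_0$ is at most $A\log B'$ for all large budgets $B'$. For large $B$, put $N=\lceil3A\log(4B^2)\rceil$.

**Step 1.** We show that $z(N,B^2,B^2)\le4\sqrt N$. Suppose not, and run the policy on $\nu_0$ with budget $4B^2$. By (4), with probability at least $1/2$ we have $|\bar c_1(n)-1/2|\le1/16$ for all $n\ge16N$.

On this event, suppose that arm 2 is played at most $N$ times. Consider a step with $b_t\ge B^2$ and $n_1\ge16N$. There $t\ge B^2$, and $y\ge3/8$ because $N\ge a$. Moreover $w_2>4>5(1-y)$. By Lemma 2, arm 1 is not played. So $C_1\le\max\{B^2+1,16N\}$, and $C_1+C_2<4B^2$ for large $B$. This is impossible at the end of the game.

Thus arm 2 is played more than $N$ times with probability at least $1/2$. Since $\mu_2^c\Delta_2=1$, the regret is at least $N/2>A\log(4B^2)$, a contradiction.

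**Step 2.** Apply Lemma 1 with budget $B$, this $N$, and $w=4$. Then $q\asymp N^{-1/\beta}$, so $T\le B^2$ for large $B$. Step 1 and monotonicity give the hypothesis of the lemma. Hence $\text{Regret}\gtrsim\lambda B\,N^{-j(1-\beta)/\beta}$. ∎

### A.8 Proof of Theorem 4

**Lower bound.** Apply Lemma 1 with $N=j=1$ and $w=\sqrt{4\rho\log B}$. Then $q=1/(8(1+w)^2)$. For large $B$ we have $T\le B^2$, so $\sqrt{2\rho\log T}\le w$, as required. The lemma gives $\text{Regret}/\Lambda\ge Bq/64$, which is of order $B/\log B$.

**Upper bound.** Here $g_t=\sqrt{2\rho\log t}$ and $\Gamma(\varepsilon)=\varepsilon^{-1/2}$. Every step of phase $i$ has $t\ge2^iK$. So Lemma 4 applies with

$$\varepsilon_i=\min\Big\{1,\frac1{2\rho\log(2^iK)}\Big\},\qquad G=\sqrt{2\rho\log T_B}.$$

Wald's identity gives $\mathbb E[T_B]\le(B+1)B^3$. By Jensen's inequality, $\mathbb E[G]=\mathcal O(\sqrt{\log B})$. Splitting the sum at $2^iK=\sqrt B$ shows that $K\sum_i2^i\varepsilon_i=\mathcal O(B/\log B)$. Hence

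$$\text{Regret}/\Lambda=\mathcal O\big(B/\log B+\sqrt{B\log B}\big)=\mathcal O(B/\log B).\qquad∎$$

### A.9 Proof of Theorem 5

Take unit rewards and deterministic costs $q,2q,\dots,2q$. The schedule is at least $z_0=z(1,2,0)>0$. At every step $n_1\le B/q$, so $w_1\ge z_0\sqrt{q/B}$. Since $\beta<1/2$, we can choose $q\le1/2$ so small that $w_1\phi(q/4)\ge q$ at all steps $t>K$. Then $L_1\le q/4$.

Consider such a step with $n_1q\ge2a$ and $n_1\ge64n_2$. By (5),

$$w_1\phi(L_1)\ge q-q/2-q/4=q/4.$$

So $L_1>0$, and $w_2\ge8w_1$ gives $L_1+w_2\phi(L_1)>2q$. By (6), $L_2<L_1$, and arm 1 is not played.

It follows that $C_1\le2a+1+32C_2$. With $C'=\sum_{k\ge2}C_k$, we get $B\le2a+1+33C'$, and so $C'\ge B/66$. By (1), $\text{Regret}=\frac\lambda2\,\mathbb E[C']\ge\lambda B/132$. ∎
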